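# A short proof of behavioral-based circular formation control, under a gain condition and explicit overtaking assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Bautista and García de Marina on unicycles that orbit a convex path at constant, distinct speeds and overtake one another on the outside. The theorem fails as printed: two robots can meet its hypotheses and reach a state beyond which the closed loop has no solution. We give a short proof of a corrected version, for the same control law and any number of robots. All three conclusions are kept: no collisions, bounded path error, and admissible inputs computed from local information. We require an explicit lower bound on the barrier gain, regularity and growth conditions on the design, and an admissible nominal input. Like the original, the result is conditional on the motion: the robots must orbit clockwise, and every conflict must begin as an overtaking on the outside. The main step is Pythagoras' theorem, which replaces the analysis of the overtaking maneuver and also yields the input bound.

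## I. Introduction

Behavioral formation control asks a team of robots to stay together without colliding, and leaves their exact arrangement free [1]. The task is delicate for vehicles that cannot slow down. Bautista and García de Marina [2] address it for unicycles that share a convex path. Each robot tracks a guiding vector field [3], [4], and a control barrier function [5] adds a left turn when a slower robot is in the way. Their Theorem 1 states that this law is safe, keeps the path error bounded, and is feasible.

The difficulty is that the added turn is a quotient whose denominator may vanish. The argument in [2] reduces to a circular path, follows an overtaking through two stages, and appeals to the growth of the input near the singularity. The input bound is left to a remark on tuning.

In this paper we replace that analysis with one pointwise inequality. If the barrier gain is large enough, then wherever the safety condition can fail, steering the faster robot changes the barrier more than steering the slower one. So the denominator cannot vanish there, and the faster robot never needs to exceed the turning bound that the slower one obeys. Induction on speed then handles the whole swarm.

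**We do not prove the theorem as printed, because it is false** (Section IV). Our version differs from it in three ways.

1. The barrier gain must satisfy an explicit inequality. The counterexample shows that this hypothesis cannot simply be omitted.
2. The guiding field and the virtual radius satisfy regularity and growth conditions, and the nominal input is admissible. The ellipses and the sublinear power-law radii of [2] are covered.
3. The premises on the motion used in [2] become Assumptions 1 and 2. The first is imposed at every conflict, which is more than the narrowest reading of [2] grants (Remark 1).

The barrier is the collision cone function of Thontepu et al. [6], which builds on velocity obstacles [7]. The closest argument we know is that of Haraldsen, Wiig, Ames and Pettersen [8, Theorem 2]. For one obstacle and an angular barrier, they use that the drift has a favorable sign and that the obstacle's turning rate enters with a coefficient of modulus at most one. Equation (5) and Lemma 1 below are counterparts of those observations for the barrier of [2]. Kashiri and Yazıcıoğlu [9] prove safety under bounded inputs for a shifted cone, with a vehicle that can brake and an obstacle of constant velocity. Our proof uses no result from these papers or from [2].

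Section II sets up the problem. Section III proves the corrected theorem, Section IV gives the counterexample, and Section V concludes.

## II. Preliminaries and problem formulation

### A. Notation and robot model

Write $\hat x=x/\|x\|$, and let $E=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ be the clockwise quarter turn. There are $N\ge2$ robots with constant speeds $0<s_1<\dots<s_N$. The speeds are distinct, as in [2, Problem 1]; we do not treat ties. Robot $i$ obeys

$$\dot p_i=v_i=s_i(\cos\theta_i,\sin\theta_i)^T,\qquad \dot\theta_i=u_i, \tag{1}$$

so that $\dot v_i=-u_iEv_i$. The set of admissible turning rates is $\mathcal U$.

### B. Guiding vector fields

The path $\mathcal P=\{\varphi=0\}$ is a closed convex curve, with $\varphi\in C^2(\mathbb R^2)$ negative inside and positive outside. Put $n=\nabla\varphi$, $\tau=En$ and $e_i=\varphi(p_i)$. Given gains $k_e,k_d>0$, let $m$ be the unit vector along $\tau-k_e\varphi n$, and let $\theta_d$ be its locally defined angle. The nominal input is the heading controller of [4]:

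$$u^i_{\rm ref}=\nabla\theta_d(p_i)^Tv_i+k_d\,\hat v_i^TEm(p_i). \tag{2}$$

Its last term equals $-k_d\sin(\theta_i-\theta_d)$. We require the following.

- **(G1)** On an open set $W\supset\{\varphi\ge0\}$ we have $n\ne0$ and $|u^i_{\rm ref}|\le\Omega$ for all robots and headings, where $[-\Omega,\Omega]\subset\mathcal U$.
- **(G2)** As $\|x\|\to\infty$, we have $\nabla\theta_d(x)\to0$ and $\limsup\hat x^Tm(x)<0$.

For example, let $\varphi$ be the quadratic function of an ellipse, or the signed distance to any smooth closed convex curve, smoothed deep inside. In both cases $\theta_d=\arg\tau-\arctan(k_e\varphi)$, and the gradients of both terms tend to zero. Moreover $m+\hat n\to0$, and $\hat x^T\hat n$ has a positive lower bound far away. Hence (G2) holds and (2) is bounded on a suitable $W$. Condition (G1) then only asks that the robots can execute their nominal input.

### C. Control barrier functions

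A barrier $h$ is kept positive by enforcing the *safety condition*

$$\dot h+\kappa(h)\ge0, \tag{3}$$

where $\kappa$ is strictly increasing and $\kappa(0)=0$ [5]. We take $\kappa$ locally Lipschitz. If $h(0)>0$ and $L$ is a Lipschitz constant of $\kappa$ on $[0,h(0)]$, then (3) gives $h(t)\ge h(0)\exp(-Lt)$.

### D. Problem formulation

**Problem 1** ([2]). Find supplements $u^i_{\rm safe}$ such that the inputs $u_i=u^i_{\rm ref}+u^i_{\rm safe}$ achieve the following for all $t\ge0$.

1. *Safety:* $\|p_j-p_i\|>r$ for all $i\ne j$, where $r>0$ is the collision radius.
2. *Path following:* each $|e_i|$ stays below a constant.
3. *Feasibility:* $u_i\in\mathcal U$, and robot $i$ can compute $u_i$ from local information.

As in [2], local information means the robot's own state and the relative positions and velocities of other robots, possibly together with their turning rates.

## III. Collision avoidance methodology

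Fix a pair $i>j$, so that $i$ is the faster robot. Omitting the pair's indices, write

$$p=p_j-p_i,\qquad v=v_j-v_i,\qquad \Delta=s_i-s_j,\qquad \Sigma=s_i+s_j .$$

Then $0<\Delta\le\|v\|\le\Sigma$ and $-v^T\hat v_i\ge\Delta$. Given a virtual radius $\rho=\rho(\|p\|)$, put

$$\ell=\sqrt{\|p\|^2-\rho^2},\qquad w=p+\ell\hat v,\qquad h=w^Tv=p^Tv+\ell\|v\|.$$

This $h$ is the barrier of [2]. We impose two design conditions.

- **(D1)** $\rho\in C^1([r,\infty))$, $\rho(r)=r$, $0\le\rho'<1$, and $\rho(x)/x\to0$ as $x\to\infty$.
- **(D2)** For every pair, $\kappa(\Delta x/4)\ge\Omega\Sigma x$ for all $x\ge r$.

Let $\mathcal D$ be the open set of swarm states in which every $p_i$ lies in $W$ and every pair has $\|p\|>r$ and $h>0$. On $\mathcal D$ we have $0<\ell<\|p\|$. Also $\ell\dot\ell=(1-\sigma)p^Tv$, where $\sigma=\rho\rho'/\|p\|\in[0,1]$. Since $\dot h=\|v\|^2+\dot\ell\|v\|+w^T\dot v$, the left side of (3) equals

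$$S(u_i,u_j):=\mathcal L_fh+a_{ij}u_i+a_{ji}u_j+\kappa(h), \tag{4}$$

where $a_{ij}=w^TEv_i$, $a_{ji}=-w^TEv_j$, and

$$\mathcal L_fh=\sigma\|v\|^2+(1-\sigma)\|v\|h/\ell\ \ge 0. \tag{5}$$

**Definition 1** (Overtaking law [2]). Let $\Psi_{ij}=S(u^i_{\rm ref},\omega_j)$, where $\omega_j=u_j$, and set

$$u^i_{\rm safe}=\max\Big(\{0\}\cup\{-\Psi_{ij}/a_{ij}\ :\ j<i,\ a_{ij}>0\}\Big). \tag{6}$$

In the *communication-free variant*, $\omega_j$ is instead the worst-case value $-\Omega\operatorname{sign}a_{ji}$.

Only the faster robot of a pair reacts. This is how the roles are assigned in [2, Lemma 2] and in the proof of [2, Theorem 1]. The variant is that of [2, Remark 3], with the sign of the worst case made explicit.

**Definition 2** (Conflict). A *conflict* of the pair is a maximal time interval on which $S(u^i_{\rm ref},\omega_j)<0$ or $S(u_i,\omega_j)<0$.

**Assumption 1** (Conflicts begin on the outside). If a conflict begins at time $t_1$, there is a time $t_0\le t_1$ such that:

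- (a) $p^TEv_i>0$ on $[t_0,t_1]$, that is, robot $j$ is to the right of robot $i$;
- (b) at $t_0$, either both robots are on $\mathcal P$ heading along $\tau$, or $v_j^TEv_i\ge0$.

**Assumption 2** (Clockwise motion). Every robot satisfies $\tau(p_i)^Tv_i\ge0$ at all times.

*Remark 1 (Relation to [2]).* Assumption 2 formalizes the premise of clockwise orbits stated before [2, Definition 4]. The inequality in (a) is that of [2, Assumption 1]. The alternatives in (b) are the starting conditions of [2, Lemma 2] and [2, Fig. 2].

If the inequality in (a) holds at all times, then $t_0=0$ works and (b) is just the initial condition of the theorem. At the other extreme, $t_0=t_1$ constrains one instant per conflict. On a strictly convex path, Assumption 1 is automatic for a conflict that begins with both robots on the path and aligned with it.

However, we need the assumption at *every* conflict, including one caused by swerving around a third robot. The narrowest reading of [2] grants (b) only at $t=0$, and (a) only while $i$ is overtaking $j$.

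The first lemma is the core of the proof. It concerns a single state.

**Lemma 1.** *Assume (D1) and (D2). At a state in $\mathcal D$, suppose that $S(u,\omega)\le0$ for some $u,\omega\in[-\Omega,\Omega]$. Then*

$$|a_{ij}|>|a_{ji}|\qquad\text{and}\qquad p^T\hat v_i\ge\frac{\Delta}{2\Sigma}\,\ell-\rho .$$

*Proof.* Expanding the square gives

$$\|w\|^2=\rho^2+2\ell h/\|v\|, \tag{7}$$

so $\|w\|\ge\rho\ge r$. By (4), (5) and (D2),

$$\kappa(h)\le\Omega(|a_{ij}|+|a_{ji}|)\le\Omega\Sigma\|w\|\le\kappa(\Delta\|w\|/4).$$

Hence $h\le\Delta\|w\|/4$. Pythagoras' theorem gives $a_{ij}^2+(w^Tv_i)^2=s_i^2\|w\|^2$ and $a_{ji}^2+(w^Tv_j)^2=s_j^2\|w\|^2$. Subtracting, and using $h=w^T(v_j-v_i)$, we get

$$a_{ij}^2-a_{ji}^2=\Delta\Sigma\|w\|^2+h\,w^T(v_i+v_j)\ \ge\ \Sigma\|w\|\,(\Delta\|w\|-h)>0 .$$

For the second claim, dividing (7) by $\|w\|$ gives $\|w\|\le\rho+\ell\Delta/(2\|v\|)$. Since $p=w-\ell\hat v$,

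$$p^T\hat v_i\ge\frac{\ell\Delta}{\|v\|}-\|w\|\ge\frac{\ell\Delta}{2\Sigma}-\rho.\qquad\blacksquare$$

Thus $a_{ij}$ cannot vanish where the safety condition is at risk. The second lemma determines its sign.

**Lemma 2.** *Consider a motion in $\mathcal D$ that satisfies (a) and (b) of Assumption 1 for some $t_0\le t_1$. If $|a_{ij}|>|a_{ji}|$ at $t_1$, then $a_{ij}>0$ at $t_1$.*

*Proof.* Put

$$b=v^TEv_i=v_j^TEv_i,\qquad c=-p^TEv=p^TEv_i-p^TEv_j .$$

If both robots are on $\mathcal P$ heading along $\tau$, convexity puts each weakly to the right of the other, so $c\ge0$. Hence (b) gives $\max(b,c)\ge0$ at $t_0$. This maximum has no zero on $[t_0,t_1]$:

- If $b=0$, then $v=-\lambda v_i$, and $\lambda>0$ because $v^Tv_i<0$. So $c=\lambda\,p^TEv_i>0$.
- If $c=0$, then $v=\lambda p$, and $\lambda>0$ because $h>0$ and $\ell<\|p\|$. So $b=\lambda\,p^TEv_i>0$.

By continuity, $b>0$ or $c>0$ at $t_1$. In the first case, $a_{ij}=p^TEv_i+\ell b/\|v\|>0$. In the second, $a_{ij}+a_{ji}=c>0$, and $|a_{ij}|>|a_{ji}|$ forces $a_{ij}>0$. $\blacksquare$

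The input bound follows from Lemma 1 alone, with no assumption on the motion.

**Proposition 1.** *Under (G1), (D1) and (D2), each $u_i=u^i_{\rm ref}+u^i_{\rm safe}$ is continuous on $\mathcal D$ and satisfies $|u_i|\le\Omega$ there.*

*Proof.* We use induction on $i$, starting from $u_1=u^1_{\rm ref}$. For $j<i$, in either variant, $|\omega_j|\le\Omega$ and $\Psi_{ij}$ is continuous. By Lemma 1, $\Psi_{ij}>0$ near any state with $a_{ij}=0$, so robot $j$ contributes nothing to (6) there. Hence $u_i$ is continuous.

If $u^i_{\rm safe}=0$, the bound is (G1). Otherwise, the index $j$ attaining the maximum in (6) has $a_{ij}>0$, $\Psi_{ij}<0$ and $S(u_i,\omega_j)=0$. By (4), (5) and Lemma 1,

$$a_{ij}u_i\le|a_{ji}|\,\Omega\le a_{ij}\Omega .$$

Thus $-\Omega\le u^i_{\rm ref}\le u_i\le\Omega$. $\blacksquare$

By Peano's theorem, the closed loop therefore has a maximal solution in $\mathcal D$ from every state of $\mathcal D$.

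**Theorem 1** (Circular formation control, corrected). *Consider $N\ge2$ robots (1) with distinct speeds under the law (2), (6), in either variant. Assume (G1), (G2), (D1) and (D2). Let the robots start on $\mathcal P$ heading along $\tau$, with $\|p\|>r$, $h>0$ and $\Psi_{ij}>0$ for every pair. Then every maximal solution in $\mathcal D$ that satisfies Assumptions 1 and 2 exists for all $t\ge0$ and meets the three requirements of Problem 1.*

*Proof.* Let $[0,T)$ be the interval of the solution.

*Feasibility.* Proposition 1 gives $u_i\in[-\Omega,\Omega]\subset\mathcal U$. Robot $i$ uses only its own state and the quantities $p$, $v$, $u_j$ of slower robots. The communication-free variant does not need $u_j$.

*Safety.* In both variants,

$$\dot h+\kappa(h)\ge S(u_i,\omega_j)=\Psi_{ij}+a_{ij}u^i_{\rm safe}.$$

Outside conflicts, the right side is nonnegative by definition. Throughout a conflict, and by continuity at its starting time, Lemma 1 gives $|a_{ij}|>|a_{ji}|$. So $a_{ij}$ is positive at the start by Lemma 2, and it stays positive because it cannot vanish. Then (6) makes the right side nonnegative. Hence (3) holds on $[0,T)$ for every pair.

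Next, the robots stay where the guiding field is regular. Let $\chi\in[-\pi/2,\pi/2]$ be the angle from $\tau(p_i)$ to $v_i$, using Assumption 2. The angle from $m(p_i)$ to $v_i$ is $\eta=\chi+\arctan(k_ee_i)\in(-\pi,\pi)$, and

$$\dot\eta=-k_d\sin\eta+u^i_{\rm safe},\qquad \dot e_i=s_i\|n\|\sin\chi. \tag{8}$$

Both $\eta$ and $e_i$ start at zero. If $\eta<0$ then $\dot\eta>0$, so $\eta\ge0$ always. If $e_i<0$ then $\chi>0$ and $\dot e_i>0$, so $e_i\ge0$ always.

Suppose that $T<\infty$. The inputs are bounded, so the state has a limit at $T$. This limit has $p_i\in W$, and it has $h>0$ by Section II-C. If a pair had $\|p\|=r$ at $T$, then $\ell=0$ and $p^Tv=h>0$ there. The distance would be increasing just before $T$, and hence below $r$, which is impossible. So the limit lies in $\mathcal D$, contradicting maximality. Thus $T=\infty$ and no collision occurs.

*Path following.* We show by induction on $i$ that $p_i$ is bounded, which bounds $e_i$. Suppose that $\|p_j\|\le M$ for all $j<i$. Put $\zeta=p_i^T\hat v_i$, which has the sign of $\frac{d}{dt}\|p_i\|$. If $u^i_{\rm safe}>0$, Lemma 1 applies to some $j<i$ and gives

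$$\zeta=p_j^T\hat v_i-p^T\hat v_i\le M+\rho-\Delta\ell/(2\Sigma).$$

By (D1), this is negative when $\|p_i\|$ is large. Using (G2) as well, choose $\mu\in(0,1)$ and $R>\|p_i(0)\|$ such that, whenever $\|p_i\|\ge R$,

$$\zeta\ge0\ \Rightarrow\ u^i_{\rm safe}=0,\qquad \hat p_i^Tm\le-\mu,\qquad s_i/\|p_i\|+s_i\|\nabla\theta_d\|<k_d\mu .$$

At a zero of $\zeta$ in this region, $p_i$ is parallel to $E\hat v_i$, and (2) gives

$$\dot\zeta=s_i-u^i_{\rm ref}\,p_i^TE\hat v_i\le s_i+s_i\|p_i\|\|\nabla\theta_d\|+k_d\,p_i^Tm<0 .$$

So on each excursion outside the disc of radius $R$, the robot moves outward only during an initial interval. On that interval $\dot\eta=-k_d\sin\eta$, and $\eta$ starts at no more than

$$\bar\eta=\pi/2+\arctan\big(k_e\max_{\|x\|\le R}\varphi(x)\big)<\pi .$$

Also $0<\hat p_i^T\hat v_i\le-\mu+\eta$ there. The interval therefore lasts at most the finite time $T_0$ in which $\dot\eta=-k_d\sin\eta$ takes $\bar\eta$ down to $\mu$. Hence $\|p_i\|\le R+s_iT_0$ for all time. $\blacksquare$

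*Remark 2 (Choosing $\rho$ and $\kappa$).* Condition (D1) holds for $\rho(x)=r^{1-\alpha}x^\alpha$ with $0\le\alpha<1$. Condition (D2) holds for $\kappa(h)=\gamma h$ if $\gamma\ge4\Omega\Sigma/\Delta$ for all pairs. It holds for the choice $\kappa(h)=\gamma h^3$ of [2] if $\gamma\ge64\Omega\Sigma/(\Delta^3r^2)$ for all pairs.

The radius $\rho\equiv r$ maximizes $h$, and once $h(0)>0$, a large $\gamma$ makes every $\Psi_{ij}(0)$ positive. So every initial state allowed in [2] admits a design satisfying (D1) and (D2). By Proposition 1, raising $\gamma$ or $N$ does not raise the input bound $\Omega$.

## IV. A counterexample to the printed statement

In place of (D2), [2, Theorem 1] asks that $\rho$ and $\kappa$ be designed according to [2, Lemma 1]. This makes $h$ and $\Psi_{ij}$ positive at the initial state, which is not enough.

**Proposition 2.** *There is a two-robot example with $\mathcal U=\mathbb R$, $\rho\equiv r$, $\kappa(h)=\gamma h^3$ and $\omega_j=u_j$ whose closed loop has no absolutely continuous solution beyond a finite time. It satisfies every hypothesis of Theorem 1 except (D2). Up to that time, both robots stay on $\mathcal P$ heading along $\tau$, and $p^TEv_i>0$.*

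*Proof.* Take the convex hull of the four unit discs centered at $(\pm4,0)$ and $(0,\pm2)$. Let $\mathcal P$ be its boundary, smoothed convexly near the points where arcs meet segments. Let $\varphi$ be the signed distance, as in Section II-B. Take $r=3$, $s_i=4$ and $s_j=3$.

For $t$ near $0$, the following is a motion along $\mathcal P$ under the nominal inputs:

$$p_i=(\sin4t,\ 2+\cos4t)^T,\qquad p_j=(-4-\cos3t,\ \sin3t)^T .$$

Along it,

$$\begin{aligned}
\ell^2&=25+22t-68t^2+O(t^3), & \|v\|^2&=25+24\sin t,\\
p^Tv&=11-68t-\tfrac{203}{2}t^2+O(t^3), & v_j^TEv_i&=-12\cos t,\\
p^TEv_i&=12+68t+O(t^2).
\end{aligned}$$

Substituting into $h=p^Tv+\ell\|v\|$ and $a_{ij}=p^TEv_i+\ell\,v_j^TEv_i/\|v\|$ gives

$$h=36-45t-\tfrac{3388}{25}t^2+O(t^3),\qquad a_{ij}=\tfrac{1712}{25}\,t+O(t^2).$$

Choose $\varepsilon>0$ so small that, on $[-\varepsilon,\varepsilon]$, the quantities $\ell$, $h$, $p^TEv_i$ are positive, $\dot h$ and $\ddot h$ are negative, and $a_{ij}$ has the sign of $t$. Then $\Psi_{ij}=\dot h+\gamma h^3$ is strictly decreasing there for every $\gamma>0$. Choose $\gamma>0$ so that it vanishes at $-\varepsilon/2$. Thus $\Psi_{ij}(-\varepsilon)>0>\Psi_{ij}(0)$.

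Start the robots at time $-\varepsilon$, where all the initial conditions hold. While $a_{ij}<0$, the supplement is zero and (8) keeps $\eta=e_i=0$. So every solution follows the motion above until $t=0$. Assumption 2 holds along it, and Assumption 1 holds with $t_0=-\varepsilon$.

Suppose that a solution continues past $0$. At $t=0$ we have $w=(-9,0)^T$, $v_i=(4,0)^T$ and $v=(-4,3)^T$, so

$$\frac{\partial a_{ij}}{\partial\theta_i}=w^Tv_i+\frac{\ell\,(v^Tv_i)^2}{\|v\|^3}=-36+\frac{256}{25}<0 .$$

Near this state, $\dot a_{ij}=(\partial a_{ij}/\partial\theta_i)\,u_i+O(1)$. At times when $a_{ij}>0$, the input $u_i=u^i_{\rm ref}-\Psi_{ij}/a_{ij}$ tends to $+\infty$ as $t\downarrow0$. Hence, on some interval $(0,\delta)$, we have $\dot a_{ij}<0$ at almost every time when $a_{ij}>0$.

Since $a_{ij}(0)=0$, it follows that $a_{ij}\le0$ on $(0,\delta)$. The supplement is then zero, so the motion is the nominal one. But that motion has $a_{ij}>0$ for small $t>0$, a contradiction. $\blacksquare$

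The example shows a breakdown of the control law, whose commanded input is unbounded near the state reached; it does not exhibit a collision. It also contradicts [2, Lemma 2], which asserts that $a_{ij}>0$ whenever $\Psi_{ij}<0$. Both quantities are negative on $(-\varepsilon/2,0)$.

## V. Conclusion

The overtaking law of [2] can run into its singularity under the printed hypotheses. With the design conditions (D1) and (D2), the inequality $|a_{ij}|>|a_{ji}|$ removes the singularity and bounds the inputs for any number of robots with distinct speeds. Safety and bounded path error follow under (G1), (G2) and Assumptions 1 and 2. We have not determined whether, with (D2) in force, Assumption 1 can be weakened to the narrowest reading described in Remark 1.
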